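# How distinct must the singular values be? Polynomial time rates for reduced rank regression with $l_1$-sparse layers

Claude

*Autonomous unpublished manuscript*

**Summary.** Theory for regression with a sparse singular value decomposition usually assumes that the singular values are well separated. We determine how much separation is needed. There are $r$ layers, whose vectors have $l_1$-norm at most $\sqrt s$. In units of the standard error, the singular values lie in $[d,2d]$ and are at least $\delta$ apart. The errors are independent and Gaussian with known variance.

We construct a polynomial time estimator that needs no knowledge of $r,s,d$ or $\delta$. If $d$ exceeds $rs$ by a polylogarithmic factor, its squared error is at most $rd\sqrt s\,\Pi$ up to logarithms, where

$$\Pi=\max\big[1,\ \min\{\sqrt s,\ r^{1/4},\ (\sqrt s/\delta)^{1/3}\}\big].$$

The lower bounds are for the identity design in sufficiently high dimension. When $d$ is polynomially larger than $r\max(r,s)$, the minimax rate is $rd\sqrt s$ whatever the gaps. Yet, under a bipartite planted clique conjecture, no polynomial time method improves on $\Pi$ by a power of the dimension. For polynomially growing $r$ and $s$, the computational loss therefore vanishes at $\delta\approx\sqrt s$, which is also the threshold for estimating the individual layers consistently. With no gap assumption we obtain the polynomial time rate for weaker signals as well. It changes form at $d\approx rs$.

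*Keywords:* Computational lower bound; Minimax rate; Multivariate regression; Semidefinite programming; Singular value gap

## 1. Introduction

Reduced rank regression (Izenman, 1975) links many responses to many predictors through a few latent pathways. Chen *et al.* (2012) identified these pathways with the layers of a singular value decomposition (SVD), and allowed each layer its own sparsity pattern. Their theory keeps the dimensions fixed and assumes distinct singular values, and they asked for an extension to high dimensions. In high dimensions, distinctness must be made quantitative. Uematsu *et al.* (2019), for example, require consecutive squared singular values to differ by a fixed fraction, which forces geometric decay. Here we find what separation is worth, both statistically and computationally, when the rank may grow.

Consider the model

$$Y=XC+E, \tag{1.1}$$

where $Y$ is $n\times q$, $X$ is $n\times p$ with columns of norm at most 1, and $E$ has independent $N(0,1)$ entries. With the customary column norm $\sqrt n$ and a known error variance $\sigma^2$, this amounts to measuring $C$ in units of $\sigma/\sqrt n$. For $1\le s\le pq$ and $0\le\delta\le d/r$, let $\mathcal C(r,s,d,\delta)$ consist of the matrices

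$$C=\sum_{k=1}^r d_ku_kv_k^{\mathrm T},\qquad \|u_k\|_1,\|v_k\|_1\le\sqrt s,\qquad d\le d_k\le 2d,\qquad d_k-d_{k+1}\ge\delta, \tag{1.2}$$

for which both $(Xu_k)$ and $(v_k)$ are orthonormal. The loss is $\|X(\hat C-C)\|_F^2$.

When $X^{\mathrm T}X=I$, as in biclustering, (1.2) is the SVD of $C$. For other designs it is the decomposition used by Mishra *et al.* (2017). The $l_1$-constraints are those of Witten *et al.* (2009), and they hold for every unit vector with $s$ non-zero entries. The layers may overlap arbitrarily.

Put

$$\Pi=\max\big[1,\ \min\{\sqrt s,\ r^{1/4},\ (\sqrt s/\delta)^{1/3}\}\big], \tag{1.3}$$

with $\sqrt s/0=\infty$. Table 1 gives the optimal rates. Our upper bounds for polynomial time estimation are unconditional and hold for every design.

**Table 1.** Optimal rates up to factors $p^{o(1)}$, for $X=I$ and $p=q\gg(rsd)^2$. Here $\gg$ means larger by a power of $p$. Optimality in the last column assumes condition 2 of Section 4.

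| Regime | All estimators | Polynomial time |
|---|---|---|
| $\delta=0$, $d\ll rs$ | $rd\min(d,\sqrt s)$ | $rd\min(d,s)$ |
| $\delta=0$, $d\gg rs$ | $rd\sqrt s$ | $rd\sqrt s\,\min(\sqrt s,r^{1/4})$ |
| $\delta>0$, $d\gg r\max(r,s)$ | $rd\sqrt s$ | $rd\sqrt s\,\Pi$ |

Thus gaps have no effect on the minimax rate, but they decide whether it can be attained efficiently. In the original units the critical gap is $\sigma\sqrt{s/n}$. It does not depend on the size of the singular values or on the rank.

Sharp rates with growing rank are known when the layers share one set of variables (Bunea *et al.*, 2012; Yang *et al.*, 2016; Ma *et al.*, 2020). Sparsity of the individual vectors was studied by Vu and Lei (2013) and Cai *et al.* (2021), through non-convex estimators, and by Richard *et al.* (2014), through a convex but intractable norm. On class (1.2), the usual bound for the entrywise lasso loses a factor $\sqrt s$. Pooling the layers, as in corollary 3.2 of Vu and Lei (2013), loses $\sqrt r$.

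The computational barriers of Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan *et al.* (2018) concern a single weak component. Del Pia and Zhou (2026) treat overlapping components as a worst case optimization problem. We know of no earlier result that gives the dependence of the polynomial time rate on $r$ or on $\delta$ for this class.

Section 2 develops a penalty for regression in a basis that is approximately correct, and Section 3 shows how to learn that basis. Section 4 constructs least favourable examples. Section 5 states and proves the main theorems, and Section 6 discusses what remains open.

We write $\|\cdot\|_1$ for the entrywise $l_1$-norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{\rm op}$ for the operator norm. Let $\ell=\log(2pq)$. The symbol $\lesssim$ hides absolute constants, and $c_0$ is a sufficiently large absolute constant. Real arithmetic, Gaussian sampling and SVDs are treated as exact.

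## 2. Sparse regression in an approximately known basis

### 2.1. A multiscale semidefinite penalty

Write (1.2) as $C=UDV^{\mathrm T}$. If $V$ were known, we could regress $YV$ on $X$, and the coefficient matrix $UD$ would have sparse columns. With an estimate $\hat V$, the coefficient matrix becomes $UDO$, where $O=V^{\mathrm T}\hat V$ mixes the layers. We measure the range of this mixing by the seminorm

$$[O]=\Big(\sum_{k,l}|k-l|\,O_{kl}^2\Big)^{1/2}.$$

Suppose that we observe the $n\times r$ matrix $Z=XB+\tau E$, with $E$ standard Gaussian and $r\le\min(p,q)$. For each $h\in\{1,2,4,\ldots\}$ with $h<2r$, divide $\{1,\ldots,r\}$ into $\lceil r/h\rceil$ consecutive intervals $I$ of length at most $h$. For a $p\times|I|$ matrix $B'$, define

$$\mathrm{Pe}_h(B')=\frac12\inf\left\{\varphi_h(G)+\operatorname{tr}H:\ \begin{pmatrix}G&B'\\ B'^{\mathrm T}&H\end{pmatrix}\succeq0\right\},$$

$$\varphi_h(G)=h\operatorname{tr}(XGX^{\mathrm T})+c_0\ell\sqrt h\,\|G\|_1 .$$

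This penalty is even and subadditive. At a single scale it is a design-weighted form of the factorization relaxation of Bach *et al.* (2008). The idea of penalizing $\|G\|_1$ goes back to d'Aspremont *et al.* (2007). We combine all scales by minimizing

$$\Big\|Z-X\sum_{h,I}B_{h,I}\Big\|_F^2+2\tau\sum_{h,I}\mathrm{Pe}_h(B_{h,I}), \tag{2.1}$$

where $B_{h,I}$ occupies the columns $I$, and we set $\hat B=\sum\hat B_{h,I}$. This is a semidefinite program of polynomial size. Solving it to additive accuracy 1 adds at most 1 to the following bound.

*Lemma 1.* Let $B=AO$, where the $r$ columns of $A$ satisfy $\|a_k\|_1\le2d\sqrt s$ and $\|Xa_k\|\le2d$, and where $\|O\|_F^2\le r$. Put $g=1+[O]^2/r$. With probability at least $1-(2pq)^{-10}$,

$$\|X(\hat B-B)\|_F^2\lesssim\tau\ell^{3/2}\,rd\,\big(g^{1/2}+\sqrt s\,g^{1/4}\big).$$

*Proof.* Let $N_I=X^{\mathrm T}E_I$, where $E_I$ consists of the columns $I$ of $E$. Each entry of $N_IN_I^{\mathrm T}-|I|X^{\mathrm T}X$ is a sum of $|I|$ independent centred variables with bounded subexponential norm. By Bernstein's inequality (Vershynin, 2018) and a union bound, with the stated probability all these entries are at most $c_0\ell\sqrt h$ in modulus, for all $(h,I)$.

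On this event, any feasible pair $(G,H)$ for $B'$ satisfies

$$2\langle N_I,B'\rangle\le\langle N_IN_I^{\mathrm T},G\rangle+\operatorname{tr}H\le\varphi_h(G)+\operatorname{tr}H.$$

The first inequality follows from positive semidefiniteness of the block matrix. Hence $\langle N_I,B'\rangle\le\mathrm{Pe}_h(B')$. Compare the minimum of (2.1) with its value at any decomposition $B=\sum B_{h,I}$. Subadditivity gives

$$\|X(\hat B-B)\|_F^2\le4\tau\sum_{h,I}\mathrm{Pe}_h(B_{h,I}). \tag{2.2}$$

Let $O_h$ retain the entries of $O$ with $\lfloor h/2\rfloor\le|k-l|<h$. Then $O=\sum_hO_h$ and $\|O_h\|_F^2\le r\min(1,2g/h)$. The columns $I$ of $O_h$ have at most $3h$ non-zero rows. Call the resulting submatrix $O_{h,I}$, let $A'$ contain the matching columns of $A$, and take $B_{h,I}=A'O_{h,I}$.

For every $t>0$, the pair $G=tA'A'^{\mathrm T}$, $H=t^{-1}O_{h,I}^{\mathrm T}O_{h,I}$ is feasible. Optimizing over $t$ gives

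$$\mathrm{Pe}_h(B_{h,I})\le\|O_{h,I}\|_F\,\varphi_h(A'A'^{\mathrm T})^{1/2}\lesssim\|O_{h,I}\|_F\,d\sqrt h\,\{h^{1/2}+(\ell s)^{1/2}h^{1/4}\}.$$

There are at most $2r/h$ intervals, so the Cauchy–Schwarz inequality yields

$$\sum_I\mathrm{Pe}_h(B_{h,I})\lesssim rd\min\{1,(g/h)^{1/2}\}\{h^{1/2}+(\ell s)^{1/2}h^{1/4}\}\le rd\{g^{1/2}+(\ell s)^{1/2}g^{1/4}\}.$$

Summing over the $O(\ell)$ scales in (2.2) completes the proof. ∎

### 2.2. Mixing of neighbouring eigenvectors

We need to bound $[O]$ even when no single layer can be estimated. The perturbation will have two parts: a bias of small nuclear norm and a noise matrix with small entries.

*Lemma 2.* Let $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_r)$ with $\lambda_k-\lambda_{k+1}\ge\delta>0$. Let $\Xi$ and $N$ be symmetric, with $\|\Xi\|_*\le\nu$ and $|N_{kl}|\le\eta$. If the columns of $Q$ are orthonormal eigenvectors of $\Lambda+\Xi+N$, in decreasing order of eigenvalue, then

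$$[Q]^2\lesssim\log^2(2r)\left(\frac{\nu+\eta r}{\delta}+\frac{\eta^2r}{\delta^2}\right).$$

*Proof.* First let $N=0$, and denote the eigenvalues by $\hat\lambda_l$. Then $(\hat\lambda_l-\lambda_k)Q_{kl}=(\Xi Q)_{kl}$. Put $Q^\pm_{kl}=\operatorname{sgn}(\hat\lambda_l-\lambda_k)Q_{kl}$.

Triangular truncation of an $m\times m$ matrix increases its operator norm by a factor $O(\log 2m)$ at most (Kwapień and Pełczyński, 1970). Both eigenvalue sequences are monotone, so our sign pattern is the difference of two submatrices of triangular patterns of order $2r$. Therefore $\|Q^\pm\|_{\rm op}\lesssim\log(2r)$, and

$$\sum_{k,l}|\hat\lambda_l-\lambda_k|Q_{kl}^2=\langle Q^\pm,\Xi Q\rangle\lesssim\nu\log(2r).$$

Lidskii's inequality (Bhatia, 1997) gives $\sum_l|\hat\lambda_l-\lambda_l|\le\nu$. Since $\delta|k-l|\le|\lambda_k-\hat\lambda_l|+|\hat\lambda_l-\lambda_l|$, we obtain

$$[Q]^2\lesssim\nu\log(2r)/\delta. \tag{2.3}$$

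For general $N$, move its diagonal into $\Xi$, at a cost of $\eta r$. We remove the remainder one band at a time, using rotations of the kind introduced by Schrieffer and Wolff (1966).

For $h=1,2,4,\ldots$, let $N_h$ retain the entries with $h\le|k-l|<2h$, and let $N_{\le h}$ and $N_{<h}$ denote the corresponding partial sums. Define the antisymmetric matrix $S_h$ by $(S_h)_{kl}=(N_h)_{kl}/(\lambda_k-\lambda_l)$ for $k\neq l$. Then

$$S_h\Lambda-\Lambda S_h=-N_h,\qquad \|S_h\|_F^2\le\frac{2r\eta^2}{\delta^2h},\qquad [S_h]^2\le\frac{4r\eta^2}{\delta^2},\qquad \|N_{\le h}\|_F^2\le4rh\eta^2 .$$

Writing $S=S_h$, we have

$$e^S(\Lambda+N_{\le h})e^{-S}-(\Lambda+N_{<h})=(e^SN_{\le h}e^{-S}-N_{\le h})-\int_0^1(e^{tS}N_he^{-tS}-N_h)\,dt .$$

For any $A$ and $0\le t\le1$, $\|e^{tS}Ae^{-tS}-A\|_*\le2\|S\|_F\|A\|_F$. The right-hand side therefore has nuclear norm at most $12r\eta^2/\delta$.

Apply these rotations from the largest $h$ downwards, and let $P$ be their product. Conjugation preserves the nuclear norm of the earlier errors, so

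$$P(\Lambda+\Xi+N)P^{\mathrm T}=\Lambda+\Xi',\qquad \|\Xi'\|_*\lesssim\nu+\eta r+r\eta^2\log(2r)/\delta.$$

Inequality (2.3) now applies to $PQ$.

To return to $Q$, let $J_t=\operatorname{diag}(e^{ikt})$. The identity $2\pi|j|=\int_{\mathbb R}|e^{ijt}-1|^2t^{-2}dt$ gives

$$2\pi[A]^2=\int_{\mathbb R}\|J_tA-AJ_t\|_F^2\,t^{-2}dt.$$

The product rule for commutators shows that $[AA']\le[A]+[A']$ for orthogonal $A$ and $A'$. In particular $[e^{-S}]\le\lim_m m[e^{-S/m}]=[S]$. Thus $[Q]\le[PQ]+\sum_h[S_h]$, which proves the lemma. ∎

## 3. Extension to an unknown basis

A better fit gives a basis with less mixing, and lemma 1 then gives a better fit. We iterate these two steps.

Let $L=\lceil\ell\rceil+1$ and $\tau^2=2L+2$. Generate $2L+2$ independent standard Gaussian matrices $E_j$, with average $\bar E$. The matrices $Y+\tau(E_j-\bar E)$ are independent copies of (1.1) with noise level $\tau$. This is a standard device; compare Cai *et al.* (2013). Below, $Y'$ denotes a fresh copy in each step. The *multiscale refinement algorithm* is as follows.

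(a) Compute the lasso estimate $\tilde C$ that minimizes $\|Y'-XB\|_F^2+2c_0\tau\sqrt\ell\,\|B\|_1$, and set $\hat M=X\tilde C$.

(b) For a trial rank $r$, repeat the following steps $L$ times.

- (i) Let $\hat W$ and $\hat V$ contain the leading $r$ left and right singular vectors of $\hat M$. Rotate each within its span so that $\hat W^{\mathrm T}Y'\hat V$ is diagonal, with decreasing non-negative entries.
- (ii) Apply (2.1) to $Y'\hat V$ with design $X$, obtaining $\hat B$. Apply it to $Y'^{\mathrm T}\hat W$ with design $I_q$, obtaining $\hat F$.
- (iii) Replace $\hat M$ by $X\hat B\hat V^{\mathrm T}+\hat W\hat F^{\mathrm T}(I-\hat V\hat V^{\mathrm T})$.

(c) Run step (b) from the lasso fit for every trial rank up to $\min(n,p,q)$, using the same copies for each rank. Among the resulting fits, the lasso fit and 0, choose the one nearest to the last copy. Let $X\hat C$ be its projection onto the column space of $X$.

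The algorithm runs in polynomial time and is given none of $r,s,d,\delta$.

## 4. Least favourable examples

### 4.1. Hiding a bicluster

The lower bounds use the following asymptotic regime.

*Condition 1.* $X=I_p$ and $q=p\to\infty$. Further, $r\asymp p^\rho$, $s\asymp p^\alpha$ and $d\asymp p^\beta$, where $\rho\ge0$, $\alpha,\beta>0$ and $\rho+\alpha+\beta<\frac12$. Either $\delta=0$ or $\delta\asymp p^\gamma$ with $\gamma<\beta-\rho$. These sequences are computable in polynomial time.

Consider an $m_1\times m_2$ array of independent fair bits, whose columns are divided into $K_2$ known parts of equal size. Choose a set $\mathcal S$ of $K_1$ rows uniformly. Choose a set $\mathcal T$ by taking one uniform column from each part. *Planting* sets all the bits in $\mathcal S\times\mathcal T$ to 1. We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020), conjecture 2.3.

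*Condition 2.* If $m_1$ and $m_2$ are polynomially related, $K_1=o(\sqrt{m_1})$ and $K_2=o(\sqrt{m_2})$, then no randomized polynomial time test distinguishes the planted from the unplanted array with both error probabilities tending to 0.

A *hidden block* is the array $\theta1_{\mathcal S}1_{\mathcal T}^{\mathrm T}$, with its cells assigned to distinct entries of $C$ and multiplied by signs. The assignment and the signs are known, and do not depend on $(\mathcal S,\mathcal T)$.

*Lemma 3.* Assume conditions 1 and 2. Let $C$ be a known matrix plus $J$ independent hidden blocks on disjoint sets of entries, the whole arrangement being constructible in polynomial time. Suppose that $0<\theta\le1/\log p$ and that $p^{\varepsilon'}\le K_i=o(\sqrt{m_i})$, $m_i\le p$, for $i=1,2$ and some $\varepsilon'>0$. Then no polynomial time estimator satisfies

$$\|\hat C-C\|_F^2=o_P(J\theta^2K_1K_2).$$

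The proof uses the Gaussian conversion of Ma and Wu (2015) and Brennan *et al.* (2018). Generating the other blocks ourselves follows Kothari *et al.* (2023).

*Proof.* Let $\phi_\theta$ be the $N(\theta,1)$ density. Replace each bit 1 by a draw from $\phi_\theta$. Replace each bit 0 by a draw from the density proportional to $(2\phi_0-\phi_\theta)_+$, using rejection sampling. Since $\int(\phi_\theta-2\phi_0)_+$ is smaller than every negative power of $p$, so is the total variation distance between the image of a fair bit and $N(0,1)$.

Insert the converted array, with its signs, at a uniformly chosen block $j$. Generate the other blocks and the remaining noise, and add the known matrix. Under planting, up to total variation $o(1)$, this produces $(C,Y)$ from the stated model with $j$ independent of both. An estimator with the stated error therefore has squared error at most $\theta^2K_1K_2/16$ on block $j$, with probability tending to 1.

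In the estimate of this block, select the $K_1$ rows and the $K_2$ columns of largest Euclidean norm. Pair each missed row of $\mathcal S$ with a selected row outside $\mathcal S$. Their true norms are $\theta\sqrt{K_2}$ and 0, and their estimated norms are in the opposite order. Each pair thus contributes at least $\theta^2K_2/2$ to the error, so at most $K_1/8$ rows are missed. Likewise, at most $K_2/8$ columns are missed. The selected submatrix of the original bits then has a fraction at least $(7/8)^2>3/4$ of 1s.

Without planting, such a submatrix exists with probability at most $p^{K_1+K_2}\exp(-K_1K_2/8)\to0$. The resulting test contradicts condition 2. ∎

We call $J\theta^2K_1K_2$ the *hidden energy*. In both examples below, $p$ is taken sufficiently large.

### 4.2. Model I: one hidden direction shared by many layers

Suppose that $\delta=0$ and $\beta<\rho+\alpha$. Let $m\ge1$ be the least power of 2 with $ms\ge8d\log p$; then $m\le r$. Put

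$$K_1=K_2=K=\lfloor ms/4\rfloor,\qquad \theta=d/K\le1/\log p,\qquad m_1=m_2=K^2\lceil\log p\rceil .$$

A hidden block placed on a rectangle equals $d\,f\tilde f^{\mathrm T}$, where $f$ and $\tilde f$ are unit vectors with $K$ equal non-zero entries. Add $m-1$ known diagonal entries $d$ in new rows and columns. The result is $dF\tilde F^{\mathrm T}$, where $F$ consists of $f$ and $m-1$ co-ordinate vectors, and similarly for $\tilde F$.

Let $H$ be the orthogonal Haar wavelet matrix of order $m$. Its first row is constant. Below that row, each column has $l_1$-norm at most $\sum_{j\ge1}2^{-j/2}<2.5$. Hence $d(FH)(\tilde FH)^{\mathrm T}$ is an SVD whose vectors have $l_1$-norm at most

$$\sqrt{K/m}+2.5\le\sqrt s .$$

Take $J=\lfloor r/m\rfloor$ such matrices in disjoint rows and columns, and complete the rank to $r$ with diagonal entries $d$. Condition 1 ensures that they fit. Then $C\in\mathcal C(r,s,d,0)$, and the hidden energy is

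$$Jd^2\gtrsim rd\min(d,\ s/\log p). \tag{4.1}$$

### 4.3. Model II: strong layers with hidden gaps

Suppose that $\beta>\rho+\alpha$ and $\Pi\ge p^\varepsilon$ for some $\varepsilon>0$. In this example the visible part of $C$ has tied singular values. The hidden block both separates them and determines the singular vectors.

Let $b$ be the largest power of 2 not exceeding $\Pi^2p^{-\varepsilon}$, and put

$$w=\lfloor bp^\varepsilon\rfloor,\qquad m=bw,\qquad \theta=\frac1{\log p},\qquad \mu=\frac{\theta\sqrt{sb}}{40},\qquad \delta_0=\frac{\sqrt s}{\Pi^3}.$$

From (1.3),

$$b=o(s),\qquad m\le r,\qquad \delta\le\delta_0\le\sqrt s,\qquad 2m\delta_0\le2\sqrt{sb}\,p^{-\varepsilon/2}\le\mu .$$

*The visible part.* For convenience we number the layers in increasing order, with target singular values $t_k=d+\mu+2k\delta_0\le1.5d$. Divide the first $r'=m\lfloor r/m\rfloor$ indices into consecutive clusters of size $m$. The visible part is an $r\times r$ diagonal matrix. Its $k$th entry is

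$$d_k^0=d+2m\delta_0\lfloor(k-1)/m\rfloor$$

for $k\le r'$, and $t_k$ for $k>r'$. It is constant on each cluster, and $\mu\le t_k-d_k^0\le2\mu$ for $k\le r'$.

*The hidden part.* For $k\le r'$, let

$$\bar a_k=\left\lceil\frac{t_k^2-(d_k^0)^2}{\theta^2b}\right\rceil .$$

The numerator lies between $2d\mu$ and $6d\mu$. Use one hidden block, with

$$K_1=\sum_k\bar a_k,\qquad m_1=K_1^2\lceil\log p\rceil,\qquad K_2=b,\qquad m_2=m .$$

Since $K_1\lesssim rd\sqrt s\log p$, its rows fit below the visible part. Assign type $k$ to exactly $\bar a_km_1/K_1$ of these rows.

Label the columns of the array, and those of each cluster, by $(j,x)\in\{1,\ldots,b\}\times\mathbb Z_w$, where $j$ is the part. Thus $\mathcal T=\{(j,x_j)\}$. Label the layers of each cluster by $(z,y)$ from the same set, and let $H$ now be a $b\times b$ Hadamard matrix of signs. In a row of type $k=(z,y)$, place cell $(j,x)$ in column $(j,x+y)$ of the cluster of $k$, with sign $H_{zj}$. A planted row of this type equals $\theta\sqrt b\,v_k^{\mathrm T}$, where

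$$v_k=b^{-1/2}\sum_jH_{zj}\,e_{(j,\,x_j+y)} .$$

These vectors form an orthonormal basis for the co-ordinates of the cluster, and $\|v_k\|_1=\sqrt b$.

*Membership of the class.* Let $a_k$ be the number of planted rows of type $k$. The vectors $Cv_k$ are orthogonal, so they give an SVD with

$$d_k^2=(d_k^0)^2+\theta^2ba_k .$$

The count $a_k$ is hypergeometric with mean $\bar a_k\gtrsim d$. Binomial Chernoff bounds remain valid without replacement (Hoeffding, 1963). Hence, with probability tending to 1, $|a_k-\bar a_k|\le\bar a_k^{1/2}\log p$ for all $k$. On this event,

$$\|u_k\|_1\le\sqrt b+\frac{\theta\sqrt b\,a_k}{d}\le\sqrt b+\frac{12\mu}{\theta\sqrt b}\le\sqrt s,\qquad |d_k-t_k|\lesssim\sqrt{b\mu/d}=o(d).$$

It follows that $C\in\mathcal C(r,s,d,0)$. If also $\beta>2\rho$, then

$$\frac{b\mu}{d\,\delta_0^2}\le\frac{\Pi^9}{d\sqrt s}\le\frac{r^2}{d}\to0 .$$

In that case all gaps exceed $\delta_0$, and $C\in\mathcal C(r,s,d,\delta)$. In either case the hidden energy is

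$$\theta^2bK_1\ge2r'd\mu\gtrsim rd\sqrt s\,\Pi\,p^{-\varepsilon/2}/\log p. \tag{4.2}$$

## 5. Theoretical properties

We call $\psi$ the *optimal rate* for a family of estimators if two statements hold for every $\varepsilon>0$. Some member has loss at most $p^\varepsilon\psi$ with probability tending to 1, uniformly over $\mathcal C(r,s,d,\delta)$. No member has this property with $p^{-\varepsilon}\psi$ in place of $p^\varepsilon\psi$.

*Theorem 1 (adaptive upper bound).* There is an absolute constant $c_1$ with the following property. For any design in (1.1) and any $C\in\mathcal C(r,s,d,\delta)$, with probability at least $1-1/(pq)$, the estimator of Section 3 satisfies

$$\|X(\hat C-C)\|_F^2\lesssim rd\min(d,\ell s)+\ell^2. \tag{5.1}$$

If $d\ge c_1\ell^8rs$, then on the same event

$$\|X(\hat C-C)\|_F^2\lesssim\ell^8\,rd\sqrt s\,\Pi. \tag{5.2}$$

*Theorem 2 (optimal rates).* Under condition 1, the optimal rate among all estimators is $rd\min(d,\sqrt s)$. If condition 2 also holds, the optimal rate among randomized polynomial time estimators is

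- (i) $rd\min(d,s)$, if $\delta=0$ and $\beta<\rho+\alpha$;
- (ii) $rd\sqrt s\,\min(\sqrt s,r^{1/4})$, if $\delta=0$ and $\beta>\rho+\alpha$;
- (iii) $rd\sqrt s\,\Pi$, if $\delta>0$ and $\beta>\rho+\max(\rho,\alpha)$.

*Theorem 3 (recovery of the layers).* For unit vectors $\hat v_k$, let $\mathcal L=r^{-1}\sum_k\{1-(\hat v_k^{\mathrm T}v_k)^2\}$.

- (i) In the setting of theorem 1, let $d\ge c_1\ell^8rs$ and $\delta>0$. When step (b) is run with the true rank, its last basis $\hat V$ satisfies $\mathcal L\lesssim\ell^{12}\sqrt s/\delta$ with probability at least $1-1/(pq)$. The same holds for $\hat W$ as an estimate of $XU$.
- (ii) Under condition 1, if $r\ge2$, $d\ge r\sqrt s$ and $0<\delta\le\sqrt s/20$, then no estimator has $\mathcal L\to0$ in probability uniformly over the class.

Steps (a)–(d) below prove theorem 1, steps (e) and (f) prove theorem 2, and steps (g) and (h) prove theorem 3. The upper bounds use $O(\ell)$ events, each with conditional failure probability at most $(2pq)^{-10}$, and we work on their intersection. Write $M=XC=WDV^{\mathrm T}$, where $W=XU$.

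(a) *The initial fit and the final choice.* All entries of $X^{\mathrm T}E$ are at most $c_0\sqrt\ell$ in modulus. The argument leading to (2.2) therefore gives

$$\|X\tilde C-M\|_F^2\le4c_0\tau\sqrt\ell\,\|C\|_1\lesssim\ell rds .$$

The candidate fits are independent of the last copy of the data. By a union bound over pairs of candidates, the selected fit $M^*$ and any candidate $M'$ satisfy

$$\|M^*-M\|_F^2\le\|M'-M\|_F^2+c_0\tau\sqrt\ell\,\|M^*-M'\|_F .$$

Hence $\|M^*-M\|_F^2\lesssim\|M'-M\|_F^2+\ell^2$. Projection cannot increase this error. This proves (5.1), and it remains to study the run with the true rank.

(b) *The estimated basis.* Suppose that a round starts with $R=\|\hat M-M\|_F^2\le d^2/64$. The best rank $r$ approximation to $\hat M$ lies within $2\sqrt R$ of $M$. Consequently

$$\|M(I-\hat V\hat V^{\mathrm T})\|_F\le2\sqrt R,\qquad \|(I-\hat W\hat W^{\mathrm T})M\|_F\le2\sqrt R. \tag{5.3}$$

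Let $O=V^{\mathrm T}\hat V$ and $O'=W^{\mathrm T}\hat W$, with orthogonal polar factors $Q$ and $Q'$. The singular values of $O$ are at most 1, so

$$\|O-Q\|_F^2\le\|O-Q\|_*\le r-\|O\|_F^2\le4R/d^2, \tag{5.4}$$

and likewise for $O'$. These bounds are unchanged by the rotation in step (b)(i) of the algorithm.

Before that rotation, the bases are independent of the fresh copy $Y'$. Therefore

$$\Gamma:=Q'(\hat W^{\mathrm T}Y'\hat V)Q^{\mathrm T}=D+\Xi_0+\tau N_0,$$

where $N_0$ is standard Gaussian and, by (5.4),

$$\|\Xi_0\|_*=\|O'^{\mathrm T}DO-Q'^{\mathrm T}DQ\|_*\le16R/d .$$

The bias is thus of order $R/d$, which is smaller than the error $\sqrt R$ of the fit. After the rotation, $Q'$ and $Q$ are the ordered left and right singular vectors of $\Gamma$.

All entries of $\tau N_0$ are $O(\ell)$. Since $R\le d^2$ and $r\le d$, expanding the product gives

$$\Gamma^{\mathrm T}\Gamma/d=D^2/d+\Xi+N,\qquad N=\tau(DN_0+N_0^{\mathrm T}D)/d,$$

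with $|N_{kl}|\lesssim\ell$ and $\|\Xi\|_*\lesssim R/d+\ell^2r$. The gaps of $D^2/d$ are at least $\delta$. For $\delta>0$, lemma 2 yields

$$\frac{[Q]^2}{r}\lesssim\ell^4\left(\frac R{rd\delta}+\frac1\delta+\frac1{\delta^2}\right). \tag{5.5}$$

By (5.4), $[O-Q]^2\le r$. Hence $g=1+[O]^2/r$ satisfies both

$$g\le r\qquad\text{and}\qquad g\lesssim\ell^4\left(1+\frac R{rd\delta}+\frac1{\delta^2}\right). \tag{5.6}$$

The first bound is trivial and also holds for $\delta=0$. Using $\Gamma\Gamma^{\mathrm T}$ gives the same bounds for $O'$.

(c) *One round.* We have $C\hat V=(UD)O$ and $M^{\mathrm T}\hat W=(VD)O'$, so lemma 1 applies to both regressions. The new error is the sum of three mutually orthogonal matrices,

$$X(\hat B-C\hat V)\hat V^{\mathrm T}+\hat W(\hat F-M^{\mathrm T}\hat W)^{\mathrm T}(I-\hat V\hat V^{\mathrm T})-(I-\hat W\hat W^{\mathrm T})M(I-\hat V\hat V^{\mathrm T}).$$

Insert $VV^{\mathrm T}$ after $M$ in the last term. By (5.3) and (5.4), its squared norm is at most $16R^2/d^2\le R/4$. With $g$ the larger of the two values from step (b), the new squared error satisfies

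$$R_{\rm new}\le R/4+c\,\ell^2rd\,(g^{1/2}+\sqrt s\,g^{1/4}) \tag{5.7}$$

for an absolute constant $c$.

(d) *The recursion.* If $\Pi=\sqrt s$, then (5.2) follows from (5.1). Otherwise $\Pi<\sqrt s$, and either $r\le\Pi^4$ or $\sqrt s/\delta\le\Pi^3$. In the latter case $\delta^{-2}\le\Pi^6/s\le\Pi^4$.

Write $R=x\,rd\sqrt s\,\Pi$. In both cases (5.6) gives $g\lesssim\ell^4\Pi^4(1+x)$. Since $\Pi\le\sqrt s$, inequality (5.7) becomes

$$x_{\rm new}\le x/4+c'\ell^4(1+x)^{1/2}\le x/2+c''\ell^8 .$$

Initially $x_0\lesssim\ell\sqrt s/\Pi$. By induction, $x_j\le2^{-j}x_0+2c''\ell^8$. In particular $R\lesssim\ell^8rds$ in every round, so the requirement $R\le d^2/64$ is maintained if $c_1$ is large. For $j\ge L-1$ we have $2^{-j}\sqrt s\le1$, and hence $x_j\lesssim\ell^8$. This proves theorem 1.

(e) *Unrestricted estimators.* The estimator 0 has loss at most $4rd^2$. Least squares over the compact class (1.2) satisfies

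$$\|\hat C-C\|_F^2\le2\langle E,\hat C-C\rangle\le8rd\,\sup u^{\mathrm T}Ev,$$

where the supremum is over unit vectors of $l_1$-norm at most $\sqrt s$. Chevet's inequality (Vershynin, 2018) bounds its expectation by a constant times the sum of the Gaussian widths of the two sets, which is $O\{(s\log p)^{1/2}\}$. Markov's inequality gives the upper bound.

For the lower bound, let $a=\lfloor\min(d^2,d\sqrt s)/2\rfloor$. Give $C$ exactly $r$ non-zero columns, with disjoint supports. Column $k$ has $a$ independent uniform signs in known positions, and one further entry that makes its norm $d+(r-k)\delta$. Then $\|u_k\|_1\le1+a/d\le\sqrt s$, so $C$ belongs to the class.

Given $Y$, the signs are independent. With probability tending to 1, a fixed fraction of them are observed with $|Y_{ij}|\le1$. For each of these, both signs have posterior probability at least $1/(1+e^2)$. Every estimator therefore has loss of order at least $ra$, with probability tending to 1.

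(f) *Polynomial time estimators.* Theorem 1 gives all three upper bounds. Lemma 3 and (4.1) give the lower bound in case (i).

In cases (ii) and (iii), $\Pi\asymp p^\kappa$ for some $\kappa\ge0$. If $\kappa=0$, step (e) gives the lower bound. If $\kappa>0$, use model II with any $0<\varepsilon<\kappa$. It belongs to the required class with probability tending to 1. By (4.2), $p^{-\varepsilon}rd\sqrt s\,\Pi$ is of smaller order than its hidden energy, so lemma 3 applies. This proves theorem 2.

(g) *Recovery above the threshold.* Part (i) of theorem 3 is trivial if $\delta<\sqrt s$. Otherwise $\Pi=1$. The last round then starts with $R\lesssim\ell^8rd\sqrt s$, because the recursion in step (d) applies whenever $\sqrt s/\delta\le\Pi^3$. By (5.4),

$$r\mathcal L=r-\|O\|_F^2+\sum_{k\ne l}O_{kl}^2\le12R/d^2+2[Q]^2 .$$

Now use (5.5) and $\delta\le d$. The argument for $\hat W$ is identical.

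(h) *Failure below the threshold.* Arrange the layers in pairs, and give pair $j$ the visible block $(d+j\sqrt s)I_2$. If $r$ is odd, add one diagonal entry $d$. Reserve $m=\lfloor p/r\rfloor$ further rows for each pair. In a uniformly chosen set of $a=\lfloor d\sqrt s/4\rfloor$ of these rows, place $v^{\mathrm T}$ in the two columns of the pair. Under one prior $v=(1,0)^{\mathrm T}$ for every pair, and under the other $v=(1,1)^{\mathrm T}/\sqrt2$.

The right singular vectors of a pair are $v$ and its perpendicular. The gap within a pair lies between $\sqrt s/20$ and $\sqrt s/8$, and $\|u_k\|_1\le\sqrt2+a/d\le\sqrt s$. Both priors are therefore supported on the class.

Compare either law of $Y$ with the law having only the visible part. For one pair, the second moment of the likelihood ratio is

$$\mathbb E\exp(|\mathcal S\cap\mathcal S'|)\le\{1+(e-1)a/m\}^a\le\exp(2a^2/m),$$

where $\mathcal S$ and $\mathcal S'$ are independent copies of the row set and we again use Hoeffding (1963). Condition 1 gives $ra^2/m\to0$, so the total variation distance between the two laws tends to 0.

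Corresponding singular vectors in the pairs make an angle $\pi/4$. For any estimate, the two values of $\mathcal L$ thus sum to at least $(4/3)\sin^2(\pi/8)$. They cannot both tend to 0, which proves theorem 3. ∎

## 6. Discussion

The exponent $1/3$ in (1.3) has a simple reading. Mixing among $g$ layers costs an efficient method a factor $g^{1/4}$. A fit that loses a factor $\Pi$ leaves the singular values uncertain by about $\sqrt s\,\Pi$, which mixes $\sqrt s\,\Pi/\delta$ layers. The equation $\Pi^4=\sqrt s\,\Pi/\delta$ gives the fixed point of the algorithm, and model II shows that it is attained. In the regime of theorem 2(iii) with $\rho>0$, the minimax rate is efficiently attainable at the same separation, up to $p^{o(1)}$, at which the pathways become statistically identifiable.

Several questions remain. Our lower bounds concern $l_1$-balls. The upper bounds also cover exactly sparse layers, but that smaller class permits faster rates, which we do not determine. For $\delta>0$, we have no matching polynomial time bounds when $d$ is below $r\max(r,s)$. The estimator is not itself a sum of $r$ sparse orthogonal layers, so the problem raised by Chen *et al.* (2012) of producing such a sum is addressed only in the negative: theorem 2 limits the accuracy of every efficient method that does so. Finally, program (2.1) is large and we have not optimized the logarithmic factors. A practical version that allows an unknown error covariance would be useful.

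## References

Bach, F., Mairal, J. and Ponce, J. (2008) Convex sparse matrix factorizations. *Preprint* arXiv:0812.1869.

Berthet, Q. and Rigollet, P. (2013) Complexity theoretic lower bounds for sparse principal component detection. In *Proc. 26th Conf. Learning Theory*.

Bhatia, R. (1997) *Matrix Analysis*. New York: Springer.

Brennan, M. and Bresler, G. (2020) Reducibility and statistical-computational gaps from secret leakage. In *Proc. 33rd Conf. Learning Theory*. (Full version: arXiv:2005.08099.)

Brennan, M., Bresler, G. and Huleihel, W. (2018) Reducibility and computational lower bounds for problems with planted sparse structure. In *Proc. 31st Conf. Learning Theory*.

Bunea, F., She, Y. and Wegkamp, M. H. (2012) Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.*, **40**, 2359–2388.

Cai,T. T., Li, H. and Ma, R. (2021) Optimal structured principal subspace estimation: metric entropy and minimax rates. *J. Mach. Learn. Res.*, **22**.

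Cai, T. T., Ma, Z. and Wu, Y. (2013) Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*, **41**, 3074–3110.

Chen, K., Chan, K.-S. and Stenseth, N. C. (2012) Reduced rank stochastic regression with a sparse singular value decomposition. *J. R. Statist. Soc.* B, **74**, 203–221.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. R. G. (2007) A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.*, **49**, 434–448.

Del Pia, A. and Zhou, D. (2026) Sparse PCA with overlapping supports: NP-hardness and an FPTAS. *Preprint* arXiv:2611.15810.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Am. Statist. Ass.*, **58**, 13–30.

Izenman, A. J. (1975) Reduced-rank regression for the multivariate linear model. *J. Multiv. Anal.*, **5**, 248–264.

Kothari, P. K., Vempala, S. S., Wein, A. S. and Xu, J. (2023) Is planted coloring easier than planted clique? In *Proc. 36th Conf. Learning Theory*.

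Kwapień, S. and Pełczyński, A. (1970) The main triangle projection in matrix spaces and its applications. *Stud. Math.*, **34**, 43–68.

Ma, Z., Ma, Z. and Sun, T. (2020) Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sin.*, **30**.

Ma, Z. and Wu, Y. (2015) Computational barriers in minimax submatrix detection. *Ann. Statist.*, **43**, 1089–1116.

Mishra, A., Dey, D. K. and Chen, K. (2017) Sequential co-sparse factor regression. *J. Computnl Graph. Statist.*, **26**, 814–825.

Richard, E., Obozinski, G. and Vert, J.-P. (2014) Tight convex relaxations for sparse matrix factorization. *Adv. Neurl Inform. Process. Syst.*, **27**.

Schrieffer, J. R. and Wolff, P. A. (1966) Relation between the Anderson and Kondo Hamiltonians. *Phys. Rev.*, **149**, 491–492.

Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2019) SOFAR: large-scale association network learning. *IEEE Trans. Inform. Theory*, **65**, 4924–4939.

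Vershynin, R. (2018) *High-dimensional Probability*. Cambridge: Cambridge University Press.

Vu, V. Q. and Lei, J. (2013) Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, **41**, 2905–2947.

Witten, D. M., Tibshirani, R. and Hastie, T. (2009) A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics*, **10**, 515–534.

Yang, D., Ma, Z. and Buja, A. (2016) Rate optimal denoising of simultaneously sparse and low rank matrices. *J. Mach. Learn. Res.*, **17**.
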